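# Stable Inversion Without Preview: Non-Resonance Conditions for Ergodic Inputs of Deficient Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the observed output of a non-minimum phase plant can be reproduced by a bounded, causal, possibly nonlinear inverse that does not know the initial state. The plant is discrete-time and stable, has no zeros on the unit circle or at infinity, and may be non-square or singular. The input that produced the output is bounded, stationary and ergodic, with arbitrary dependence in time. Suppose its information dimension per sample is below the rank of the plant. We prove that an inverse with vanishing mean-square error then exists for almost every choice of the square factor that carries the zeros. This threshold is sharp. For weakly mixing inputs of this kind and rank-one plants, an inverse exists if and only if the numerator is divisible by no polynomial in a countable list determined by the signal. Finally, one inverse, designed from the plant and an amplitude bound, has zero average error whenever any inverse does, and its error stays small under small noise and model uncertainty.

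## I. Introduction

Feedforward control, input reconstruction and channel equalization all need a bounded input that reproduces a given output. When the plant has unstable zeros, the usual price is knowledge of the future. This paper asks for which persistent signals that price must be paid.

The invertibility of linear systems was characterized by Brockett and Mesarović [1] and Silverman [2]. Moylan [3] tied stable inverses to the absence of unstable zeros. Zero phase error tracking [4] and noncausal inversion [5] handle such zeros by preview. Kürkçü and Tomizuka [6] recently sought conditions on the output under which non-minimum phase, non-square and singular plants can be inverted without preview. They treat outputs with rational transforms, and their exact inverse uses known initial states.

Several special classes of persistent signals have been studied. For a linear exosystem, the obstacle is a resonance between its modes and the zeros of the plant [7]; periodic inputs behave similarly [8]. Discrete-valued inputs are considered in [9], and sparse inputs, with known initial state and a delay, in [10]. Kanter [11] and Shepp, Slepian and Wyner [12] related the nonlinear prediction of moving averages to entropy. Van Handel [13] showed that recovery from the noiseless past is equivalent to perfect filtering in the small-noise limit. He gave explicit conditions for finite-state and linear Gaussian models.

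These explicit conditions rest on a model of the signal. We assume only that the signal does not use all of its degrees of freedom, as measured by information dimension. For a square nonsingular plant, it is enough that one actuator saturates, rests or repeats its value with positive probability. Quantized signals and the outputs of finite-dimensional Lipschitz exosystems, including chaotic ones, also qualify. Under the standing assumptions of Section II, we make three contributions.

1) We extend the non-resonance principle to every ergodic input whose dimension per sample is below the rank of the plant. The missing dimensions act as extra sensors, and the signal resonates with only countably many zeros (Theorem 1). Almost every choice of zeros is therefore harmless, and the threshold is sharp (Theorem 3).

2) We obtain necessary and sufficient conditions in two cases (Theorem 2). The first is that of rank-one plants with weakly mixing signals of dimension below one. The second is that of non-resonant multivariable plants that combine such channels with channels of finite entropy rate.

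3) We construct an inverse that needs no statistical knowledge and tolerates noise and uncertainty. For a randomly drawn plant, it also works on every individual sequence that obeys a lower-dimensional constraint (Theorem 4).

The proof studies conditional laws along unstable directions, as in [14], by means of an exchangeable pair [15]. It uses the known link between dimension and Fisher information [16], [17]. The idea that a fractal measure resonates with only countably many scaling ratios comes from Hochman and Shmerkin [18], although we use none of their theorems.

Section II gives the preliminaries and the problem. Section III proves the results, Section IV gives examples, and Section V concludes.

## II. Preliminaries

### A. Algebraic and Probabilistic Preliminaries

Time is discrete and $z^{-1}$ is the unit delay. $\mathcal{RH}_\infty$ denotes the proper real rational matrices with all poles in $|z|<1$.

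**Assumption 1.** The plant $P\in\mathcal{RH}_\infty^{n_y\times n_u}$ has normal rank $r\ge1$, and $P(z)$ has rank $r$ on $|z|=1$ and at $z=\infty$.

Clearing the denominator and taking the Smith form in $z^{-1}$ gives
$$P=MGN.\tag{1}$$
Here $M$ and $N$ are polynomial in $z^{-1}$ and have polynomial one-sided inverses, $M^\dagger M=NN^\dagger=I_r$. The factor $G\in\mathcal{RH}_\infty^{r\times r}$ is invertible on the unit circle and at infinity. We call any such $G$, diagonal or not, a *core*. For a square nonsingular plant one may take $M=N=I$. The *unstable zeros* are the roots of $\det G$ in $|z|>1$.

Let $\mathcal K(G)$ be the space of bounded real sequences $(\xi_t)_{t<0}$ with $(G\xi)_t=0$ for all $t<0$. By the Smith form, it is finite-dimensional, and its elements are sums of polynomials times $\lambda^t$ over the unstable zeros $\lambda$. We extend them to all $t$ by the same formula. The shift $(A\xi)_t=\xi_{t+1}$ is invertible on $\mathcal K(G)$. Its complex eigenvectors are the sequences $(\lambda^tu_\lambda)$ with $G(\lambda)u_\lambda=0$.

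Write $H$ for Shannon entropy and $h$ for differential entropy. For a bounded random vector $W$ and a bounded stationary process $x$, the lower information dimension [19] and the *dimension rate* are
$$\underline d(W)=\liminf_{\sigma\to0}\frac{H(\lfloor W/\sigma\rfloor)}{\log(1/\sigma)},\qquad d(x)=\inf_{L\ge1}\frac{\underline d(x_1,\dots,x_L)}{L}.\tag{2}$$
For $x_t\in\mathbb R^m$ we have $d(x)\le m$. The inequality is strict if some window of length $L$ falls, with positive probability, in a set of lower box dimension less than $mL$.

If $F$ is a polynomial matrix in $z^{-1}$, then
$$d(Fx)\le d(x).\tag{3}$$
Indeed, a window of $Fx$ of length $kL-\deg F$ is a linear function of $k$ windows of $x$ of length $L$. Its quantized entropy is at most $k$ times that of one such window, plus a constant independent of $\sigma$. Let $\sigma\to0$ and then $k\to\infty$.

For jointly stationary bounded processes $a$ and $s$, the entropy rate of $a$ given the whole path of $s$ has the standard expressions
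$$h(a|s)=\lim_{L\to\infty}\tfrac1L h(a_1,\dots,a_L|s)=h(a_0|a_{<0},s)=h(a_0|a_{>0},s).\tag{4}$$
It may equal $-\infty$.

On the path space of an ergodic process $x$, let $\mathsf T$ be the shift and let $Ug=g\circ\mathsf T$ act on complex $L^2$. The eigenvalues of $U$ form a countable subgroup $\Phi$ of the unit circle. The process is *weakly mixing* if $\Phi=\{1\}$. This holds in particular if its *remote past* $\bigcap_k\sigma(x_t:t<-k)$ is trivial.

Finally, for a signal $x$ put
$$\|x\|_T^2=\frac1T\sum_{t=0}^{T-1}|x_t|^2,\qquad \|x\|_{\rm pow}^2=\limsup_{T\to\infty}\mathbb E\|x\|_T^2 .$$

### B. Problem Statement

**Assumption 2.** The observed output is $y^o=Pw$, where the unmeasured input $(w_t)_{t\in\mathbb Z}$ is bounded, stationary and ergodic.

An *inverse* is a uniformly bounded sequence of measurable maps $u_t=\Gamma_t(y^o_0,\dots,y^o_t)$, $t\ge0$. Let $\Xi(u,x_0)$ be the response to $u$ of a stable realization of $P$ with initial state $x_0$.

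**Problem 1.** Find an inverse such that, for every $x_0$,
$$e=y^o-\Xi(u,x_0)\quad\text{satisfies}\quad \mathbb E|e_t|^2\to0 .\tag{5}$$

*Remark 1.* Zeros at infinity appear in the Smith form as pure delays. Removing them costs a fixed number of samples of preview, as it does for minimum phase plants.

*Remark 2.* We fix the law of the input and let the plant vary. If a reference is fixed instead, the input that produces it depends on the plant and may resonate with its zeros. Our results do not remove the need for preview on arbitrary references.

## III. Main Results

### A. Right Inverse and Hidden Zero Dynamics

Put $v=Nw$ and $y=Gv=M^\dagger y^o$, and let $\mathcal F_t=\sigma(y_k:k<t)$. This is also the past of $y^o$. The first lemma reduces Problem 1 to a property like the stable invertibility of [13].

**Lemma 1.** The following are equivalent:

(a) Problem 1 is solvable.

(b) Some inverse gives $\|e\|_{\rm pow}=0$.

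(c) $v_0$ is almost surely a function of $(y_t)_{t\le0}$.

*Proof.* Clearly (a) implies (b). Assume (b) and extend $u$ by zero to negative times. The filter $G^{-1}M^\dagger$ has an absolutely summable two-sided impulse response and maps $P(w-u)$ to $v-Nu$. Hence $\|v-Nu\|_{\rm pow}=0$. Since
$$\mathbb E|v_t-(Nu)_t|^2\ge \mathbb E\big|v_0-\mathbb E[v_0|\mathcal F_1]\big|^2$$
for every $t$, (c) follows.

Assume (c) and put $\hat v_t=\mathbb E[v_t|y^o_0,\dots,y^o_t]$. This sequence is bounded, and $\mathbb E|v_t-\hat v_t|^2\to0$ by stationarity and martingale convergence. With $u=N^\dagger\hat v$, the error is $MG(v-\hat v)$ plus a decaying transient. ∎

Let $v'$ be a copy of $v$ that shares $(y_t)_{t<0}$ with $v$ and is conditionally independent of $v$ given that past. The pair $(v,v')$ is exchangeable, and
$$\xi=(v'_t-v_t)_{t<0}$$
is a bounded random element of $\mathcal K(G)$.

**Definition 1.** The *hidden space* $\mathcal Z=\mathcal Z(v,G)$ is the smallest subspace that contains $\xi$ almost surely. The same subspace for the conditional law of $\xi$ given $\mathcal F_0$ is denoted by $\mathcal Z_\omega$.

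By Lemma 1, Problem 1 is solvable if and only if $\mathcal Z=0$. Let $\mathcal M$ be the set of square-integrable functions $g$ of $v$ such that $U^kg\to0$ weakly as $|k|\to\infty$. It is a closed $U$-invariant subspace, and it does not depend on $G$.

**Lemma 2.**

(a) $\mathcal Z_{\mathsf T\omega}=A\mathcal Z_\omega$ almost surely, and $A\mathcal Z=\mathcal Z$.

(b) Take any coupling of two processes with the law of $v$. If the difference of their pasts lies in $\mathcal K(G)$ almost surely, then it lies in $\mathcal Z(v,G)$ almost surely.

(c) If $g\in L^2$ is a function of $v$ and $\mathbb E[g|\mathcal F_0]=0$, then $g\in\mathcal M$.

*Proof.* (a) $\mathcal Z_\omega$ is the smallest subspace that has a coset carrying the law of $v_{<0}$ given $\mathcal F_0$. The same coset almost surely carries the law of $v_{<0}$ given $\mathcal F_1$, for which the smallest subspace is $A^{-1}\mathcal Z_{\mathsf T\omega}$. Thus $A^{-1}\mathcal Z_{\mathsf T\omega}\subseteq\mathcal Z_\omega$. The two dimensions have the same law, so equality holds. The second claim follows because $\mathcal Z$ is the smallest subspace containing almost every $\mathcal Z_\omega$.

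(b) Take a linear functional of finitely many past samples that vanishes on $\mathcal Z$. Its value at $v$ has zero conditional variance, so it is almost surely a function of $y_{<0}$. It therefore takes the same value on both coupled processes. Finitely many such functionals cut $\mathcal Z$ out of $\mathcal K(G)$.

(c) Since $v=G^{-1}y$, the fields $\mathcal F_t$ increase to $\sigma(v)$. Hence $g$ is a sum of elements of the spaces $L^2(\mathcal F_{t+1})\ominus L^2(\mathcal F_t)$, $t\ge0$. These spaces are mutually orthogonal for $t\in\mathbb Z$, and $U$ shifts them. Each summand thus has an orthogonal orbit and belongs to $\mathcal M$. ∎

### B. Non-Resonance Conditions

**Theorem 1.** Let Assumption 2 hold, fix $M$ and $N$, and suppose $d(v)<r$. By (3), this holds if $d(w)<r$. Let $\Phi$ be the eigenvalue group of $v$. There exist a countable set $\Lambda\subset\mathbb C$ and a real polynomial matrix $R(z)$, with $r$ columns and normal rank at least $r-\lfloor d(v)\rfloor$, both depending only on the law of $v$, with the following property. Problem 1 is solvable for every core $G$ that satisfies:

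C1) No unstable zero lies in $\Lambda$.

C2) $\begin{bmatrix}G(z)\\ R(z)\end{bmatrix}$ has rank $r$ for all $|z|>1$.

C3) No two distinct unstable zeros have their ratio in $\Phi$.

If $v$ is weakly mixing, C3 is automatic. If its remote past is trivial, then also $\Lambda=\emptyset$.

*Proof.* The idea is to test the distant past at a resolution that matches the size of a hidden mode there. Steps 1 and 2 construct $R$ and $\Lambda$ without reference to $G$.

*Step 1: the matrix $R$.* Choose $L$ such that $W_t=(v_t,\dots,v_{t+L-1})\in\mathbb R^n$, $n=rL$, satisfies
$$\underline d(W_0)<(\lfloor d(v)\rfloor+1)L .$$
Let $Z$ be an independent standard Gaussian vector in $\mathbb R^n$. For $\tau\ge0$ and $\sigma=e^{-\tau}$, define
$$\psi_\tau(x)=\mathbb E[Z\,|\,W_0+\sigma Z=x],$$
$$f_\tau(x)=\mathbb E\,\psi_\tau(x+\sigma Z),\qquad D_\tau(x)=\mathbb E[\psi_\tau(x+\sigma Z)Z^{\top}].$$
Let $J_\tau$ be the covariance of $\psi_\tau(W_0+\sigma Z)$, and put $m_\tau(x)^2=\mathbb E|\psi_\tau(x+\sigma Z)|^2$. Then
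$$|f_\tau|,\ \|D_\tau\|\le m_\tau,\qquad \mathbb E\,m_\tau(W_0)^2\le n,\qquad \mathbb E D_\tau(W_0)=J_\tau,\qquad 0\le J_\tau\le I.\tag{6}$$
Shifting the Gaussian gives
$$f_\tau(x+\sigma\zeta)=\mathbb E\big[\psi_\tau(x+\sigma Z)\,e^{\zeta^\top Z-|\zeta|^2/2}\big].$$
The squared $L^2$ distance from this exponential to $1+\zeta^\top Z$ is $e^{|\zeta|^2}-1-|\zeta|^2$. Therefore
$$|f_\tau(x+\sigma\zeta)-f_\tau(x)-D_\tau(x)\zeta|\le|\zeta|^2m_\tau(x)\qquad(|\zeta|\le1).\tag{7}$$

The score of $W_0+\sigma Z$ is $-\psi_\tau/\sigma$, so de Bruijn's identity [20] reads
$$\frac{d}{d\tau}h(W_0+\sigma Z)=-\operatorname{tr}J_\tau .$$
Conditioning on the quantized value gives $h(W_0+\sigma Z)\le H(\lfloor W_0/\sigma\rfloor)-n\tau+O(1)$. Hence there are $T_i\to\infty$ with
$$\liminf_i\frac1{T_i}\int_0^{T_i}\operatorname{tr}J_\tau\,d\tau\ge n-\underline d(W_0).$$
Fix a free ultrafilter. For bounded measurable $\varphi$, let $\operatorname{Av}\varphi$ be the limit of $T_i^{-1}\int_0^{T_i}\varphi(\tau)d\tau$ along it. Define
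$$J=\operatorname{Av}J_\tau,\qquad R(z)=J\begin{bmatrix}I&zI&\cdots&z^{L-1}I\end{bmatrix}^{\top}.\tag{8}$$
Then $\operatorname{rank}J\ge\operatorname{tr}J>(r-\lfloor d(v)\rfloor-1)L$. If $R$ has normal rank $k$, some $k$ of its columns determine every combination of its rows. Each entry has $L$ coefficients, so $\operatorname{rank}J\le kL$. This proves the rank bound.

*Step 2: the set $\Lambda$.* Write $\lambda=\rho\theta$ with $\rho>1$ and $|\theta|=1$. For an integer $j\ge0$, put $\gamma_k=k^j\rho^{-k}$. Let $k(\tau)$ be the largest $k\ge1$ with $\gamma_k\ge e^{-\tau}$, or $0$ if there is none. For large $\tau$,
$$\alpha_\tau:=e^\tau\gamma_{k(\tau)}\in[1,\rho].$$
Moreover $k(\tau)/\tau\to1/\log\rho$, and the length of the interval on which $k(\tau)=k$ tends to $\log\rho$.

Call $\lambda$ *resonant* if, for some $j$ and some $g\in\mathcal M$,
$$\operatorname{Av}\ \theta^{k(\tau)}\,\mathbb E\big[g\,f_\tau(W_{-k(\tau)})\big]\ne0.\tag{9}$$
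Let $\Lambda$ be the set of resonant points. To see that it is countable, fix $j$, a coordinate of $f_\tau$, and $\epsilon>0$. Suppose that distinct points $\lambda_1,\dots,\lambda_m$ and unit vectors $g_i\in\mathcal M$ make this coordinate of (9) at least $\epsilon$ in modulus. By rotating the $g_i$, we may take these values to be positive. Put
$$X_i(\tau)=\theta_i^{k_i(\tau)}U^{k_i(\tau)}g_i .$$
If $\rho_i\ne\rho_l$, then $|k_i(\tau)-k_l(\tau)|\to\infty$, so $\langle X_i,X_l\rangle\to0$. If $\rho_i=\rho_l$ and $i\ne l$, then $\langle X_i,X_l\rangle=(\theta_i\bar\theta_l)^{k_i(\tau)}\langle g_i,g_l\rangle$, which has average zero. Thus $\operatorname{Av}\|\sum_iX_i\|^2=m$. Stationarity, (6) and the Cauchy–Schwarz inequality give $m\epsilon\le\sqrt{mn}$. So $m\le n/\epsilon^2$, and $\Lambda$ is countable.

Elements of $\mathcal M$ have mean zero. If the remote past is trivial, reverse martingale convergence shows that the expectation in (9) tends to zero. In that case $\Lambda=\emptyset$.

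*Step 3: the leading hidden modes.* Let $G$ satisfy C1 and C3, and suppose $\mathcal Z\ne0$. We will contradict C2. All subspaces are now complexified.

Let $\rho$ be the least modulus of an eigenvalue of $A|_{\mathcal Z}$. Let $j+1$ be the largest size of a Jordan block of that modulus. On each generalized eigenspace of modulus $\rho$, write $A=\lambda(I+\mathsf N)$ and put $\pi=(-\mathsf N)^j/j!$. Put $\pi=0$ on the other generalized eigenspaces. Then $\pi$ commutes with $A$, and its range $\mathcal E\ne0$ is spanned by eigenvectors. With $\Theta=\rho^{-1}A|_{\mathcal E}$,
$$A^{-k}|_{\mathcal Z}=\gamma_k\big(\Theta^{-k}\pi+o(1)\big).\tag{10}$$
Declare a basis of eigenvectors $p_i$ of $\mathcal E$ orthonormal, and write their eigenvalues as $\lambda_i=\rho\theta_i$. Then $\Theta$ is unitary.

Let $\Pi_\omega$ be the orthogonal projection onto $\pi\mathcal Z_\omega$. Lemma 2(a) gives $\Pi_{\mathsf T\omega}=\Theta\Pi_\omega\Theta^{-1}$, so its entries satisfy $U\Pi_{il}=(\lambda_i/\lambda_l)\Pi_{il}$. They vanish for $\lambda_i\ne\lambda_l$ by C3, and they are constant otherwise by ergodicity. Hence $\pi\mathcal Z_\omega$ is constant, and so it equals $\mathcal E$. It follows that
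$$S=\mathbb E[\pi\xi(\pi\xi)^*\,|\,\mathcal F_0]$$
is almost surely invertible on $\mathcal E$.

Pick one basis vector $p=(\lambda^tu_\lambda)$, with $\lambda=\rho\theta$. For $\delta>0$, put
$$\chi=\mathbf 1\{S\ge\delta I\},\qquad \eta=\chi\,(\pi\xi)^*S^{-1}p .$$
The scalar $\eta$ is bounded and changes sign when $v$ and $v'$ are swapped. Thus $\mathbb E[\eta|\mathcal F_0]=0$, while $\mathbb E[\eta\,\pi\xi|\mathcal F_0]=\chi p$. By Lemma 2(c),
$$\mathbb E[\eta\,|\,v]=g,\qquad \mathbb E[\eta\,\pi\xi\,|\,v]=\chi p+\sum_i\tilde g_ip_i,\qquad g,\tilde g_i\in\mathcal M.\tag{11}$$

*Step 4: the exchange identity.* Let $C\xi=(\xi_0,\dots,\xi_{L-1})$. Fix a large integer $\ell$ and put $k=k(\tau)+\ell$. By (10), as $\tau\to\infty$,
$$W'_{-k}=W_{-k}+\sigma\zeta,\qquad \zeta=\rho^{-\ell}\alpha_\tau C\Theta^{-k}\pi\xi+o(1),$$
uniformly over sample paths. In particular $|\zeta|\le1$ for large $\ell$ and $\tau$.

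Exchangeability gives $\mathbb E[\eta f_\tau(W'_{-k})]=-\mathbb E[\eta f_\tau(W_{-k})]$. Expanding by (7) and using (6) and (11), we get
$$-2\,\mathbb E[gf_\tau(W_{-k})]=\rho^{-\ell}\alpha_\tau\,\mathbb E\Big[D_\tau(W_{-k})\,C\Theta^{-k}\Big(\chi p+\sum_i\tilde g_ip_i\Big)\Big]+O_\delta(\rho^{-2\ell})+o(1).$$
Multiply by $\rho^\ell\theta^k$ and apply $\operatorname{Av}$. The left side becomes a multiple of the average in (9), with $U^\ell g\in\mathcal M$ in place of $g$. It vanishes by C1. Hence
$$0=\operatorname{Av}\ \alpha_\tau\mathbb E[\chi D_\tau(W_{-k})]\,Cp+\sum_i(\theta/\theta_i)^\ell\,\mathcal L_i(U^\ell\tilde g_i)+O_\delta(\rho^{-\ell}),\tag{12}$$
where
$$\mathcal L_i(\varphi)=\operatorname{Av}\ \alpha_\tau(\theta/\theta_i)^{k(\tau)}\,\mathbb E[\varphi D_\tau(W_{-k(\tau)})]\,Cp_i .$$
Each $\mathcal L_i:L^2\to\mathbb C^n$ is bounded, linear and independent of $\ell$. Since $\tilde g_i\in\mathcal M$, the sum in (12) tends to zero as $\ell\to\infty$.

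Put $\tilde J=\operatorname{Av}\alpha_\tau J_\tau$. By (6), the first term of (12) differs from $\tilde JCp$ by at most $\rho\sqrt n\,|Cp|\,\mathbb P(\chi=0)^{1/2}$. Letting $\ell\to\infty$ and then $\delta\to0$ gives $\tilde JCp=0$. Since $\tilde J\ge J\ge0$, we conclude that
$$R(\lambda)u_\lambda=JCp=0 .$$
As $G(\lambda)u_\lambda=0$ and $u_\lambda\ne0$, this contradicts C2. ∎

*Remark 3.* Condition C2 is the usual minimum phase condition for the plant equipped with the extra outputs $Rv$, although they are never measured. If $d(v)<1$, then $R$ has full column rank, and C2 excludes only finitely many zero locations.

### C. Necessary and Sufficient Conditions

The conditions of Theorem 1 are sufficient only, and its proof sees just the leading hidden modes. We now locate all of them. An *unstable factor* means a real polynomial $q=\prod_i(1-\lambda_iz^{-1})$ with all $|\lambda_i|>1$. The empty product is allowed.

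**Theorem 2.** Under Assumptions 1 and 2, suppose $v=(a,s)$, where $h(a|s)>-\infty$ and each scalar component of $s$ is weakly mixing with dimension rate below one. Either block may be absent. There is a countable set $\Sigma$, which depends only on the law of $s$ and is empty if $s$ is absent, such that the following hold.

(a) If no unstable zero of $G=[G_a\ \ G_s]$ lies in $\Sigma$, then
$$\text{Problem 1 is solvable}\iff G_a(z)\text{ has full column rank for all }|z|>1 .$$

(b) If $r=1$ and $v=s$, there is a countable family $\mathcal Q$ of unstable factors with zeros in $\Sigma$ such that, for every core $G$,
$$\text{Problem 1 is solvable}\iff\text{no }q\in\mathcal Q\text{ divides the numerator of }G .$$

*Proof.* First let $s$ be scalar. For each unstable factor $q$, the process $qs$ is weakly mixing, and $d(qs)<1$ by (3). Theorem 1 gives a countable, conjugation-symmetric set $\Lambda_q\subset\{|z|>1\}$ such that $\mathcal Z(qs,G)=0$ whenever $G$ has no zero in $\Lambda_q$.

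Start from $\Sigma_0=\emptyset$. Obtain $\Sigma_{i+1}$ by adjoining to $\Sigma_i$ the sets $\Lambda_q$ for all $q$ with zeros in $\Sigma_i$, including $q=1$. The union $\Sigma$ is countable and conjugation-symmetric. It contains $\Lambda_q$ whenever it contains the zeros of $q$. We claim that
$$\text{for every scalar core }G,\text{ all eigenvalues of }A|_{\mathcal Z(s,G)}\text{ lie in }\Sigma.\tag{13}$$
Write the minimal polynomial of this map, normalized as an unstable factor, as $q\tilde q$. Here $q$ has its zeros in $\Sigma$ and $\tilde q$ has none there. The pasts of $qs$ and $qs'$ differ by $q\xi\in\mathcal K(\tilde q)$. Since $\tilde q$ has no zero in $\Lambda_q$, we have $\mathcal Z(qs,\tilde q)=0$. Lemma 2(b) gives $q\xi=0$ almost surely. Thus $\tilde q=1$, which proves (13). For vector $s$, let $\Sigma$ be the union of the sets of its components.

(b) Let $\mathcal Q$ consist of the unstable factors $q$ with zeros in $\Sigma$ and $\mathcal Z(s,q)\ne0$. If such a $q$ divides the numerator, then $\mathcal K(q)\subseteq\mathcal K(G)$, and Lemma 2(b) gives $\mathcal Z(s,G)\ne0$. Conversely, suppose $\mathcal Z(s,G)\ne0$. Its minimal polynomial divides the numerator, and it belongs to $\mathcal Q$ by (13) and Lemma 2(b).

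(a) ($\Leftarrow$) Let $q$ be the normalized minimal polynomial of $A$ on $\mathcal K(G)$. It has no zero in $\Sigma$, so (13) gives $\mathcal Z(s^i,q)=0$ for every component $s^i$. By Lemma 2(b), the $s$-part of $\xi$ vanishes. Any eigenvector in $\mathcal Z(v,G)$ would therefore give a kernel vector of $G_a(\lambda)$ with $|\lambda|>1$. Hence $\mathcal Z(v,G)=0$.

($\Rightarrow$) This direction is a form of Shannon's entropy gain argument; see [11], [12], [21]. Suppose $G_a(\lambda)u_\lambda=0$ with $|\lambda|>1$ and $u_\lambda\ne0$, where $u_\lambda$ is taken real if $\lambda$ is real. After a real change of coordinates in $a$, the real and imaginary parts of $(\lambda^tu_\lambda)$ span $\mathcal K(F)$. Here $F=\operatorname{diag}(F_1,I)$, and $F_1$ is one of
$$1-\lambda z^{-1},\qquad(1-\lambda z^{-1})(1-\bar\lambda z^{-1}),\qquad I_2-Bz^{-1},$$
with $B$ real and having eigenvalues $\lambda,\bar\lambda$. If $F_1$ has degree $k$, its top coefficient $E$ satisfies $|\det E|>1$.

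If $\mathcal Z(v,G)=0$, Lemma 2(b) gives $\mathcal Z(v,\operatorname{diag}(F,I))=0$. Given $s$, the processes $Fa$ and $a$ then have the same past, so $h(Fa|s)=h(a|s)$.

On the other hand, $\tilde F=\operatorname{diag}(z^kF_1,I)$ is anticausal, with zero-lag coefficient $\operatorname{diag}(E,I)$. Conditioning on $a_{>0}$ in the last expression of (4) gives
$$h(\tilde Fa|s)\ge h(a|s)+\log|\det E| .$$
A window of $\tilde Fa$ of length $L+k$ consists of a window of $Fa$ of length $L$ and a fixed number of bounded coordinates. Hence $h(\tilde Fa|s)\le h(Fa|s)$. This is a contradiction, because $h(a|s)$ is finite. ∎

### D. Almost Every Plant

Fix $M$, $N$ and any order for the core. "Almost every core" refers to Lebesgue measure on the realizations $(A_G,B_G,C_G,D_G)$ with $A_G$ stable.

**Theorem 3.**

(a) If $w$ is bounded, stationary and ergodic with $d(w)<r$, then Problem 1 is solvable for almost every core. The exceptional set may depend on the law of $w$.

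(b) There is a bounded stationary ergodic $w$ with $d(w)=r$ for which Problem 1 is solvable for no core that has an unstable zero.

*Proof.* (a) On the set $\det D_G\ne0$, use the smooth coordinates $(\hat A,B_G,\hat C,D_G)$, where
$$\hat C=-D_G^{-1}C_G,\qquad \hat A=A_G+B_G\hat C .$$
If $G(\lambda)u_\lambda=0$ and $|\lambda|\ge1$, then $x=(\lambda I-A_G)^{-1}B_Gu_\lambda$ satisfies $\hat Ax=\lambda x$ and $u_\lambda=\hat Cx$.

Almost every $\hat A$ has simple spectrum. Near such a matrix, the real eigenvalues and the real and imaginary parts of the conjugate pairs are part of a smooth coordinate system. So for almost every $\hat A$, the eigenvalues avoid the unit circle, the set $\Lambda$, and the finite set on which $R$ vanishes. Also, no two have their ratio in $\Phi$.

For each eigenpair of such an $\hat A$, the linear map $\hat C\mapsto R(\lambda)\hat Cx$ is nonzero. Hence C2 holds for almost every $\hat C$, and Theorem 1 applies.

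(b) Let $a$ be i.i.d. and uniform on a cube in $\mathbb R^r$, and put $w=N^\dagger a$. Then $v=a$, and $d(w)=r$ by (3). Apply Theorem 2(a) with $s$ absent. ∎

### E. Robustness

The inverse in Lemma 1 uses the law of $w$. We remove this dependence by standard sequential prediction. The noncausal inverse supplies delayed training targets for the causal one.

**Theorem 4.** Let $P=MGN$ satisfy Assumption 1, and fix a closed ball $\mathcal B\subset\mathbb R^r$. There is one inverse with the following properties for inputs such that $Nw$ takes values in $\mathcal B$.

(a) Let Assumption 2 hold and let Problem 1 be solvable. Suppose the inverse receives $y^o+\nu$, with $\nu$ bounded, and drives $(I+\Delta)P$, with $\Delta\in\mathcal{RH}_\infty$. For every $\epsilon>0$ there is $\kappa_\epsilon$, independent of $\nu$ and $\Delta$, such that
$$\|e\|_{\rm pow}\le\epsilon+\kappa_\epsilon\big(\|\nu\|_{\rm pow}+\|\Delta\|_\infty\big).$$
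In particular, $\|e\|_{\rm pow}=0$ in the nominal case.

(b) Let $K\subset\mathbb R^{n_uL}$ be compact, with lower box dimension less than $rL$. Let $X$ be the set of all deterministic two-sided sequences whose windows of length $L$ lie in $K$, and take $\mathcal B$ large enough for $X$. Fix $M$ and $N$, and draw a stable realization of $G$, known to the inverse, from a law with a density. In the nominal case with $x_0=0$, for every $\epsilon>0$,
$$\lim_{T\to\infty}\ \sup_{w\in X}\ \mathbb P_G\big(\|e\|_T>\epsilon\big)=0 .$$

*Proof.* We use the following fact [22, Sec. 3.3]. Given $i$ predictors and arbitrary targets, all with values in a ball of diameter $D$, exponential weighting produces predictions in that ball. Their cumulative squared loss exceeds that of each predictor by at most $2D^2\log i$ at all times.

Choose Lipschitz $\mathcal B$-valued maps $\phi_1,\phi_2,\dots$, each depending on finitely many present and past samples. Take them dense, uniformly on compact sets, among all continuous maps of this kind. Let $\tilde y=M^\dagger(y^o+\nu)$, with data before time zero replaced by zero.

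For $2^i\le t<2^{i+1}$, truncate the two-sided filter $G^{-1}$ to lags of size at most $i$. Apply it to $\tilde y$ and project the result onto $\mathcal B$ to get a target $\bar v_t$. This target is available at time $t+i$. As in [23], run a separate exponential weighting of $\phi_1,\dots,\phi_i$ on each residue class of times modulo $i+1$. Call the prediction $\hat v$, and set $u=N^\dagger\hat v$.

The excess loss in epoch $i$ is $O(i\log i)$. For each fixed $l$, the triangle inequality therefore gives
$$\|\hat v-v\|_T\le\|\phi_l(\tilde y)-v\|_T+2\|\bar v-v\|_T+o(1),\tag{14}$$
where the last term does not depend on the signals.

(a) The impulse response of $G^{-1}$ is summable, so $\|\bar v-v\|_{\rm pow}$ is at most a constant times $\|\nu\|_{\rm pow}$. Since $\phi_l$ is Lipschitz,
$$\|\phi_l(\tilde y)-v\|_{\rm pow}\le\big(\mathbb E|\phi_l(y)_0-v_0|^2\big)^{1/2}+\kappa'_l\|\nu\|_{\rm pow}.$$
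By Lemma 1(c), the first term on the right can be made arbitrarily small. Finally, $e=MG(v-\hat v)-\Delta Pu$ up to a transient, and $u$ is uniformly bounded.

(b) Take any $T_i\to\infty$ and $w^{(i)}\in X$. The space $X$ is compact in the product topology. Along a subsequence, the empirical laws of the first $T_i$ shifts of $w^{(i)}$ converge to a stationary law $\mu$ on $X$. Its ergodic components have dimension rate below $r$.

By Theorem 3 and Fubini's theorem, almost every $G$ satisfies Lemma 1(c) on almost every component. That property is jointly measurable, since it says $\inf_l\mathbb E|\phi_l(y)_0-v_0|^2=0$. By the ergodic theorem, the past of $y$ determines the ergodic component of $y$, and hence that of $v=G^{-1}y$. So the same infimum vanishes under $\mu$.

Each integrand is continuous on $X$, so its empirical averages converge to its mean under $\mu$. By (14), $\|e\|_{T_i}\to0$ along the subsequence for almost every $G$, and hence in probability. Since the sequences were arbitrary, the claim follows. ∎

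## IV. Numerical Examples

All values in this section are computed in closed form.

**Example 1 (a chaotic input).** Let $b_t$ be independent fair bits, and put $w_t=\sum_{k\ge1}2^{-k}b_{t+k}$. Then $w_t=2w_{t-1}-b_t$, and $d(w)=0$. Consider the non-square plant
$$P(z)=\begin{bmatrix}1\\ z^{-1}\end{bmatrix}(1-\lambda z^{-1}),\qquad\lambda>1 .$$
The covariances of $w$ are $2^{-|k|}/12$, those of a first-order autoregression with innovation variance $1/16$. The best causal affine estimate of $w_t$ therefore has mean-square error
$$\frac1{16}\cdot\frac{1-\lambda^{-2}}{(1-1/(2\lambda))^2}=\frac{\lambda^2-1}{4(2\lambda-1)^2}.$$
For $\lambda=3$ this is $0.08$, or 96% of the variance. Yet $u_t=-2y_t\bmod1$ recovers $w_t$ exactly. For $\lambda=2$ we have $y_t=-b_t$, so $w_t$ is independent of the observed past and no inverse solves Problem 1.

For any scalar core, a hidden difference satisfies $\xi_t-2\xi_{t-1}\in\mathbb Z$ and decays as $t\to-\infty$. It is thus a multiple of $2^t$, and Theorem 2(b) holds with $\mathcal Q=\{1-2z^{-1}\}$.

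**Example 2 (any countable set of zeros can be blocked).** Let $\lambda_1,\lambda_2,\dots$ be any points outside the closed unit disc. Let $q_i$ be the unstable factor of least degree that vanishes at $\lambda_i$. Take mutually independent i.i.d. sequences $b^{(i)}$ of bits, with entropies $H_i>0$ per bit. The bounded solution of $q_ix^{(i)}=b^{(i)}$ is
$$x^{(i)}_t=\sum_{k\ge1}c_{ik}b^{(i)}_{t+k},$$
with exponentially decaying coefficients. Choose $\beta_i,\epsilon_i>0$ such that
$$\epsilon_i\sum_{k>l}|c_{ik}|\le2^{-i}e^{-\beta_i(l+1)}\qquad\text{for all }l\ge0 .$$
Put $w=\sum_i\epsilon_ix^{(i)}$. This process is bounded, and it is mixing because it is a factor of an i.i.d. process. The bits $b^{(i)}_k$ with $1\le k\le\tau/\beta_i$ determine $w_0$ to within $e^{-\tau}$. Hence $d(w)\le\sum_iH_i/\beta_i$, which is below one for small enough $H_i$.

The variable $x^{(i)}_0$ is nonconstant. It is independent of the family formed by $b^{(i)}_{\le0}$ and all the other bit sequences. That family determines both $(q_iw)_{\le0}$ and $w_0-\epsilon_ix^{(i)}_0$. So $\mathcal Z(w,q_i)\ne0$, and by Lemma 2(b), Problem 1 fails for every scalar plant that vanishes at some $\lambda_i$. In particular, the exceptional set of zeros can be dense.

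**Example 3 (condition C3 cannot be dropped).** Choose a parity class of times by a fair coin. Let $w$ vanish on it and be i.i.d. uniform on $[1,2]$ on the other class. This process is ergodic, with $d(w)=1/2$ and $-1\in\Phi$. On the active class, the plant $1-\lambda^2z^{-2}$ acts as $1-\lambda^2z^{-1}$ on an input of finite entropy rate. By Theorem 2(a), Problem 1 fails for every $\lambda>1$. Thus Theorem 2(b) also fails without weak mixing.

## V. Conclusion

For the plants and ergodic inputs considered here, a dimension rate below the rank of the plant removes the need for preview for almost every core. Failure requires a resonance with a countable set attached to the signal, or one of the coincidences excluded by C2 and C3. We obtained exact criteria for two broad classes of signals, and an inverse that needs no knowledge of the signal's law. The results give no convergence rates. They also do not decide the case of a general ergodic input whose windows all have full dimension but whose entropy rate is $-\infty$. These questions, and the extension to nonlinear plants, are left for future work.
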